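# Sharp Bounds on Individual Harm from a Separable Treatment in the Presence of Competing Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable effects compare modified treatments without cross-world contrasts. We ask what their assumptions reveal about a cross-world feature of the original treatment: how many individuals die earlier because of it. We consider a two-arm trial in discrete time, with any number of causes of death, under the individual-level decomposition conditions and the dismissible component conditions of Stensrud et al. We characterize all possible laws of the earlier of the two potential lifetimes, together with the treatment under which it occurs. This gives closed-form sharp bounds on the probabilities of harm and benefit, on expected time lost, and on the fraction of lives shortened. The lower bound on harm strictly improves the Fréchet bound exactly when treatment moves two cause-specific Kaplan–Meier curves in opposite directions. If each component acts monotonically, harm equals this bound and is itself a separable effect, even when the whole treatment is not monotone. For two causes whose curves are oppositely ordered throughout follow-up, we also find the least variable distribution of individual effects.

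## 1. Introduction

A treatment harms an individual who dies under it but would have survived without it. Consider the hypothetical prostate cancer trial with which Stensrud, Young, Didelez, Robins and Hernán [1] motivate separable effects. Of 1000 treated individuals, 100 die of prostate cancer and 150 of other causes within 3 years. Of 1000 given placebo, the numbers are 200 and 50. Each arm thus has 250 deaths. Could the treatment merely have changed the cause of death, without changing who dies?

One approach is to use the two survival curves. These give the Fréchet bounds on the probability of harm [2, 3] and the Makarov bounds on the fraction of lives shortened [4, 5, 6]. The least variable individual effects arise under rank preservation [7]. When the curves coincide, none of these results excludes a zero effect for everyone.

A second approach uses a mediator [8, 9, 10]. The mediator bounds of Mueller, Li and Pearl [9, Theorems 6 and 7] improve only the upper limit, and their lower limit in this trial is zero. Yan et al. [11] apply Makarov bounds to harm along individual pathways, which is a different target.

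A third approach is to decompose the treatment. Following Robins and Richardson [12] and Didelez [13], Stensrud et al. [1] give each cause its own treatment component and identify the risks under all combinations of components. Later work connects these ideas to survivor average effects when treatment affects a truncating event monotonically [14, 15], and identifies the means of further cross-world contrasts [16]. To our knowledge, the restrictions that separability places on the joint law of the two lifetimes have not been determined.

Here we show that the answer to the opening question is no, if the conditions of [1] hold without covariates. Taking the proportions as population values, at least 70 of the 250 individuals who die under treatment would have survived under placebo. The reason is that anyone who would survive under both treatment and placebo must survive under every combination of components. Our main result is a converse: four explicit inequalities per time step exhaust what the conditions imply about the first of the two potential deaths.

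Sections 2 and 3 describe the data and the decomposition, and Section 4 defines the estimands. Section 5 gives the identification results. Section 6 discusses estimation and returns to the example, and Section 7 concludes. Proofs are in the appendices.

## 2. Observed data structure

Let $A\in\{0,1\}$ be the assigned treatment and $L$ a baseline covariate with finitely many values. There are $J$ competing events, which we call causes of death. Follow-up consists of steps $n=1,\dots,N$, and only cause $j(n)$ can occur at step $n$. The ordering $D_1,Y_1,D_2,Y_2,\dots$ of [1] is the case $J=2$, with the competing event $D$ at odd steps and the event of interest $Y$ at even steps. Let $T$ be the step of death, with $T=N+1$ for survivors. We assume no loss to follow-up.

Until Section 6, all probabilities are conditional on a fixed value $L=l$. Define

$$
\lambda_n^a=\Pr(T=n\mid T\ge n,A=a),\qquad
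G_j^a(n)=\prod_{i\le n:\ j(i)=j}(1-\lambda_i^a).
$$

Thus $G_j^a$ is the population Kaplan–Meier curve for cause $j$ in arm $a$, with the other causes treated as censoring. We use it only as a function of the observed law. Write $[x]_+=\max(x,0)$.

## 3. Decomposition of the treatment

Suppose that the treatment has one binary component for each cause. An *arm* is a vector $\mathbf a\in\mathcal A=\{0,1\}^J$. Let $T^{\mathbf a}$ be the step of death under $\mathbf a$, and let $S^{\mathbf a}(n)=\Pr(T^{\mathbf a}>n)$. Placebo and the original treatment are the arms $(0,\dots,0)$ and $(1,\dots,1)$, for which we write $T^0,S^0$ and $T^1,S^1$.

The *decomposition condition* states that, for every individual, every $n\le N$ and all arms with $a_{j(n)}=a'_{j(n)}$,

$$
T^{\mathbf a}\ge n,\ T^{\mathbf a'}\ge n
\quad\Longrightarrow\quad
\big(T^{\mathbf a}=n\iff T^{\mathbf a'}=n\big).
\tag{1}
$$

For $J=2$ this is exactly conditions (3) and (4) of [1]. It allows arbitrary common causes of the different events. As shown in Appendix A, it implies

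$$
\min(T^0,T^1)=\min_{\mathbf a\in\mathcal A}T^{\mathbf a}.
\tag{2}
$$

## 4. Definition of harm and benefit

The *probability of harm* at step $n$ and the *fraction of lives shortened* during follow-up are

$$
H(n)=\Pr(T^1\le n<T^0),\qquad \theta=\Pr(T^1<T^0).
$$

Results for benefit follow by exchanging the treatment labels. If a nondecreasing function $u$ converts steps to survival time restricted to follow-up, the *expected time lost* is

$$
\mathbb E\,[u(T^0)-u(T^1)]_+=\sum_{n=1}^N\{u(n+1)-u(n)\}H(n).
\tag{3}
$$

Time gained by one individual does not offset time lost by another in (3).

We study these quantities through the *first-event law*

$$
h_n=\Pr(T^1=n<T^0),\quad b_n=\Pr(T^0=n<T^1),\quad e_n=\Pr(T^0=T^1=n),
$$

for $n=1,\dots,N$. Put $r_n=1-\sum_{i\le n}(h_i+b_i+e_i)$, the probability of surviving step $n$ under both treatments. Then

$$
H(n)=S^0(n)-r_n,\qquad \theta=\sum_{n=1}^N h_n.
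\tag{4}
$$

## 5. Identification of harm and benefit

### 5.1. Harm as a separable effect

Call a component *monotone* if switching it on, with the other components held at any values, either never shortens life or never prolongs it. The direction may differ between components and between levels of $L$.

**Proposition 1.** *Under the decomposition condition (1),*

$$
H(n)\ \ge\ \max_{\mathbf a\in\mathcal A}\{S^0(n)-S^{\mathbf a}(n)\}.
\tag{5}
$$

*Equality holds if every component is monotone.*

In the estrogen example of [1], suppose that testosterone suppression ($A_Y$) never shortens life and that the cardiovascular component ($A_D$) never prolongs it. Estrogen may then both save and kill, yet

$$
H(n)=\Pr(T^{a_Y=0,a_D=1}\le n)-\Pr(T^{a_Y=0,a_D=0}\le n).
$$

This is a separable effect on all-cause mortality. A trial of the harmful component would identify it without any adjustment for common causes. Such a trial would seldom be ethical, so we return to the two-arm trial.

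### 5.2. Identifiability conditions

As in [1], we assume exchangeability of $T^a$ across the assigned arms and consistency, $T=T^A$. We use positivity in the form $\Pr(A=a,T=N+1)>0$ for $a=0,1$. Finally, we assume the *dismissible component conditions*:

$$
\Pr(T^{\mathbf a}=n\mid T^{\mathbf a}\ge n)\ \text{ depends on }\mathbf a\text{ only through }a_{j(n)},\qquad n\le N.
\tag{6}
$$

For $J=2$ these are $\Delta1$ and $\Delta2$ of [1]. Given the other conditions, the hazard in (6) must be $\lambda_n^{a_{j(n)}}$. Hence (6) is equivalent to the g-formula

$$
S^{\mathbf a}(n)=\prod_{j=1}^J G_j^{a_j}(n).
\tag{7}
$$

We call a joint law of the counterfactuals *compatible* if it satisfies (1) and (7). Every such law reproduces the observed data and satisfies all the conditions above when $A$ is drawn independently of the counterfactuals. Bounds are *sharp* if the values between them are exactly those taken by compatible laws.

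Both assumptions are needed. In a two-arm trial, neither (1) alone nor (6) alone excludes any joint law of $(T^0,T^1)$ with the observed margins (Appendix A).

### 5.3. The identified set

Define

$$
m(n)=\prod_{j=1}^J\min_a G_j^a(n),\qquad
\gamma_n=\prod_{j\ne j(n)}\min_a G_j^a(n),
$$

$$
c_n^a=\gamma_n\{G_{j(n)}^a(n-1)-G_{j(n)}^a(n)\},\qquad
d_n^a=\gamma_nG_{j(n)}^a(n).
$$

By (7), $m(n)$ is the smallest survival probability in any arm. Among arms with $a_{j(n)}=a$, the smallest probability of dying at step $n$ is $c_n^a$, and the smallest probability of surviving through it is $d_n^a$.

**Theorem 1.** *Assume (1) and the conditions of Section 5.2, with any $J$ and $N$. A nonnegative array $(h_n,b_n,e_n)_{n\le N}$ with $r_N\ge0$ is the first-event law of a compatible law if and only if, for every $n$,*

$$
\begin{aligned}
b_n+e_n&\le c_n^0, &\qquad h_n+r_n&\le d_n^0,\\
h_n+e_n&\le c_n^1, &\qquad b_n+r_n&\le d_n^1.
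\end{aligned}
\tag{8}
$$

See Appendix B for the proof. Although the model has $2^J$ counterfactual lifetimes, sharp bounds on any linear function of the first-event law require only a linear program in $3N$ variables. One example is the net benefit $\Pr(T^1>T^0)-\Pr(T^1<T^0)$. For $J=1$ the decomposition is vacuous, and Theorem 1 is a discrete counterpart of Bedford and Meilijson's characterization of two lifetimes that censor each other [17].

### 5.4. Closed-form bounds

Let $C^a(n)=\sum_{i\le n}c_i^a$ and $d_{N+1}^0=0$.

**Theorem 2.** *Under the conditions of Theorem 1, the following bounds are sharp:*

$$
S^0(n)-m(n)\ \le\ H(n)\ \le\ S^0(n)-[1-C^0(n)-C^1(n)]_+,
\tag{9}
$$

$$
\max_{0\le n\le N}\{1-C^0(n)-m(n)\}\ \le\ \theta\ \le\ \min_{1\le n\le N+1}\{C^1(n-1)+d_n^0\}.
\tag{10}
$$

*Each side of (9) is attained for all $n$ by a single compatible law. Substitution in (3) therefore gives sharp bounds on expected time lost.*

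For $J=1$, these are the Fréchet bounds and the discrete Makarov bounds [6]. In general they are at least as tight, because $C^a(n)\le1-S^a(n)$ and $m(n)\le d_n^a\le S^a(n)$.

**Corollary 1.** *Assume the conditions of Theorem 1.*

*(a) The lower bound in (9) exceeds the Fréchet bound $[S^0(n)-S^1(n)]_+$ if and only if $G_j^1(n)<G_j^0(n)$ for some cause and $G_{j'}^1(n)>G_{j'}^0(n)$ for another. In that case both harm and benefit at step $n$ have positive probability. Monotonicity of the whole treatment and rank preservation are then impossible within this level of $L$.*

*(b) A compatible law in which nobody's life is shortened exists if and only if $G_j^1(n)\ge G_j^0(n)$ for all $j$ and $n$.*

Both results are proved in Appendix C. The lower bound in (9) is also attained when the mechanisms of the different causes are mutually independent across all worlds (Appendix A). That stronger assumption therefore cannot raise it.

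### 5.5. Intuition for Theorem 1

An individual who would be alive under both treatments is at risk in every arm. If that individual dies under treatment level $a$, the death appears in all arms that share the relevant component. The least populated of those arms limits how many such deaths, and how many such survivals, there can be. This gives (8).

The difficulty is the converse, since the remaining individuals must fill all $2^J$ arms exactly. We group them into teams in which no two members are alive in the same arm. A team contributes to the trial data as one individual would. Regrouping the teams after every step lets us reproduce the data while choosing the first-event law freely within (8).

### 5.6. The least variable individual effects

When rank preservation is impossible, it is natural to ask what replaces it. We answer this for the trade-off that motivates [1]. Let $J=2$, and let $F_Y$ and $F_D$ be the cumulative incidences of the two causes in the arm $\mathbf w=(a_Y=0,a_D=1)$. They are identified by (7).

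**Theorem 3.** *Assume the conditions of Theorem 1 with $J=2$, and suppose that $G_Y^1(n)\ge G_Y^0(n)$ and $G_D^1(n)\le G_D^0(n)$ for all $n$. Then, for $s\le t\le N$,*

$$
\begin{aligned}
\Pr(T^1\le s,\ T^0>t)&\ge[F_D(s)+F_Y(t)+S^0(t)-1]_+,\\
\Pr(T^0\le s,\ T^1>t)&\ge[F_Y(s)+F_D(t)+S^1(t)-1]_+.
\end{aligned}
\tag{11}
$$

*One compatible law attains all these bounds simultaneously. Among compatible laws, it minimizes $\mathbb E\,\varphi\{u(T^1)-u(T^0)\}$ for every convex $\varphi$ and every nondecreasing $u$.*

See Appendix D for the proof. Equality in (11) determines the whole joint law of $(T^0,T^1)$. Since the mean effect is identified, this law gives the sharp lower bound on the variance of individual effects. The ordering hypothesis concerns observable curves, and no individual-level monotonicity is assumed.

## 6. Estimation of the bounds

Compatible laws can be chosen separately at each level of $L$. Sharp population bounds on $H(n)$, $\theta$ and (3) are therefore averages of the conditional bounds. They are continuous functions of the hazards and the law of $L$, so the fitted models of a consistent g-formula analysis also estimate them consistently.

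The maxima and minima can make the bounds nonsmooth. For a lower confidence limit on harm, fix a rule $g$ that assigns an arm to each level of $L$, and consider

$$
\psi_g=\sum_l\{S^0(n\mid l)-S^{g(l)}(n\mid l)\}\Pr(L=l).
$$

This is an ordinary g-formula contrast. By (5), a valid lower confidence limit for $\psi_g$ is valid for the population probability of harm, whichever rule was fixed. The sharp bound corresponds to choosing, for each cause, the level with the smaller $G_j^a(n\mid l)$.

### 6.1. Example: a hypothetical trial of prostate cancer

Take the proportions in Section 1 as population values, and assume the conditions of Theorem 1 without covariates. The cumulative incidence of cause $j$ in arm $a$ is at most $1-G_j^a$, because $S^a\le G_j^a$. Hence $G_Y^0(N)\le0.80$ and $G_D^1(N)\le0.85$, and

$$
H(N)\ \ge\ 0.75-0.80\times0.85=0.07,
$$

whatever the timing of the deaths. The same bound holds for benefit.

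Suppose further that the cause-specific hazards are constant, and let the interval length tend to zero. The two survival curves then coincide at all times, and $m(N)=0.75^{1.4}\approx0.668$. Also $C^0(N)\approx0.239$ and $C^1(N)\approx0.242$. Table 1 shows the resulting bounds. If both components are monotone, the probability of harm equals the lower bound.

**Table 1.** Sharp bounds after 3 years, with constant hazards.

| Estimand | Survival curves only | Theorem 2 |
|---|---|---|
| Probability of harm | [0, 0.250] | [0.082, 0.232] |
| Fraction of lives shortened | [0, 0.250] | [0.092, 0.242] |
| Expected years lost | [0, 0.393] | [0.138, 0.373] |

## 7. Discussion

Under the conditions used to define and identify separable effects, causes of death carry information about who is harmed. Corollary 1(b) also gives the cause-specific Kaplan–Meier curves an interpretation that involves no elimination of competing events. Their ordering decides whether the treatment could be harmless for everyone.

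Counterfactual harm is often contrasted with interventionist harm, which is defined through average effects [18]. Here the sharp lower bound on the former equals the largest average harm caused by any combination of components. The link is condition (1), which compares the same individual across worlds. Investigators who accept only the population-level conditions (6) can use the g-formula but not our bounds. Conversely, unmeasured common causes of the events may invalidate (6). Proposition 1 then remains true, but its right side need not be identified from two arms.

There are three further limitations. First, $\theta$ counts a loss of even one step, so (3) may be more relevant clinically. Second, sharpness refers to the conditions stated here, and stronger independence assumptions may tighten bounds other than the lower bound in (9). Third, Theorem 1 describes the first of the two potential deaths and does not characterize every possible joint law of $(T^0,T^1)$. Theorem 3 goes beyond the first death only for two oppositely ordered causes.

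## Appendix A. Consequences of the decomposition condition

### A.1. Proof of (2) and Proposition 1

Let $B_n=\{\mathbf a:T^{\mathbf a}>n\}$, so that $B_0=\mathcal A$. Condition (1) holds if and only if, for each $n$, there is a set $E_n\subseteq\{0,1\}$ with

$$
B_n=\{\mathbf a\in B_{n-1}:a_{j(n)}\notin E_n\}.
\tag{12}
$$

Indeed, under (1) we can take $E_n=\{a_{j(n)}:T^{\mathbf a}=n\}$, and the converse is immediate. We say that step $n$ *deletes* the levels in $E_n$.

A *box* is a nonempty product set $V_1\times\dots\times V_J\subseteq\mathcal A$. By (12), $B_n$ is a box or is empty. The only box containing both $(0,\dots,0)$ and $(1,\dots,1)$ is $\mathcal A$. This proves (2).

It follows that $r_n\le S^{\mathbf a}(n)$ for every arm, and (4) gives (5). If each component is monotone, let $\mathbf w$ set each to its less favorable level. Changing one component at a time gives $T^{\mathbf w}\le T^{\mathbf a}$ for all $\mathbf a$. Then $r_n=S^{\mathbf w}(n)$ by (2), so equality holds in (5). ∎

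### A.2. Two constructions

For any variables $X_j^a$ with values in $\{n:j(n)=j\}\cup\{N+1\}$, the lifetimes

$$
T^{\mathbf a}=\min_jX_j^{a_j}
\tag{13}
$$

satisfy (1).

Given any joint law of $(T^0,T^1)$, set $X_j^a=T^a$ if $T^a$ is a death from cause $j$, and $X_j^a=N+1$ otherwise. Then (13) recovers $(T^0,T^1)$, so (1) alone imposes no restriction. Nor does (6) alone, because the other arms can be drawn independently from (7).

Next, take independent uniform variables $\xi_1,\dots,\xi_J$ on $(0,1)$ and put

$$
X_j^a=\min\{n\le N:G_j^a(n)<\xi_j\},
\tag{14}
$$

with $\min\emptyset=N+1$. This is a product construction of the kind studied by Liebscher [19]. Since $\Pr(X_j^a>n)=G_j^a(n)$, the resulting law is compatible. The pairs $(X_j^0,X_j^1)$ are independent across causes, and

$$
r_n=\prod_j\Pr\{\xi_j\le\min_aG_j^a(n)\}=m(n).
$$

## Appendix B. Proof of Theorem 1

### B.1. Necessity

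Fix $a$ and an arm $\mathbf a$ with $a_{j(n)}=a$. On the event $\min(T^0,T^1)\ge n$, identity (2) gives $T^{\mathbf a}\ge n$. Condition (1) then shows that $T^{\mathbf a}=n$ if and only if $T^a=n$. Thus

$$
\begin{aligned}
\Pr\{\min(T^0,T^1)\ge n,\ T^a=n\}&\le\Pr(T^{\mathbf a}=n),\\
\Pr\{\min(T^0,T^1)\ge n,\ T^a>n\}&\le\Pr(T^{\mathbf a}>n).
\end{aligned}
$$

The left sides are those in (8). Minimizing the right sides over the other components gives $c_n^a$ and $d_n^a$.

### B.2. Teams

A *team* $\sigma$ is a nonempty collection of pairwise disjoint boxes whose union $\bar\sigma$ is a box. There are finitely many teams. For nonnegative weights $\omega$ on teams, define measures on boxes by

$$
\mu_\omega(V)=\sum_{\sigma\ni V}\omega(\sigma),\qquad
\nu_\omega(V)=\sum_{\sigma:\ \bar\sigma=V}\omega(\sigma).
$$

The first counts members and the second counts unions. Each arm in $\bar\sigma$ lies in exactly one member of $\sigma$, so

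$$
\sum_{V\ni\mathbf a}\mu_\omega(V)=\sum_{V\ni\mathbf a}\nu_\omega(V).
\tag{15}
$$

Define

$$
\rho_{j,n}(\{0,1\})=\min_aG_j^a(n),\qquad
\rho_{j,n}(\{a\})=G_j^a(n)-\rho_{j,n}(\{0,1\}).
$$

### B.3. Sufficiency

Fix an array satisfying (8). We construct a process obeying (12) such that $\Pr(B_n=\mathcal A)=r_n$ and, after each step, some weights $\omega$ satisfy

$$
\mu_\omega(V)=\Pr(B_n=V),\qquad
\nu_\omega(V)=\prod_j\rho_{j,n}(V_j)
\tag{16}
$$

for every box $V$. At $n=0$, put weight one on the team $\{\mathcal A\}$.

Suppose that the construction is complete through step $n-1$, and write $j=j(n)$. The only team with $\mathcal A$ as a member is $\{\mathcal A\}$, so its weight is $r_{n-1}$.

Call $W=(\bar\sigma_i)_{i\ne j}$ the *class* of $\sigma$, and put $\gamma(W)=\prod_{i\ne j}\rho_{i,n}(W_i)$. Say that $\sigma$ *holds* level $a$ if $a\in\bar\sigma_j$. For $i\ne j$ we have $\rho_{i,n}=\rho_{i,n-1}$. By (16), the teams of class $W$ that hold $a$ therefore have total weight $\gamma(W)G_j^a(n-1)$. For the class $W^*$ of $\{\mathcal A\}$, we have $\gamma(W^*)=\gamma_n$, and this total is $c_n^a+d_n^a$.

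*Choosing deletions.* Give each team a distribution for a random set $E\subseteq\{0,1\}$, as follows. Write $p^0=b_n+e_n$ and $p^1=h_n+e_n$.

- For $\{\mathcal A\}$, choose $\{0\}$, $\{1\}$, $\{0,1\}$ or $\emptyset$ with probabilities proportional to $b_n,h_n,e_n,r_n$. The choice is arbitrary if $r_{n-1}=0$.
- For every other team of class $W^*$, include each level $a$ independently with probability
$$
q^a=\frac{c_n^a-p^a}{c_n^a+d_n^a-r_{n-1}}.
$$
- For teams of all other classes, include each level $a$ independently with probability $\lambda_n^a$.

The denominator of $q^a$ is the sum of $c_n^a-p^a$ and $d_n^a-(r_{n-1}-p^a)$. Both terms are nonnegative by (8). Hence $q^a\in[0,1]$, where we set $q^a=0$ if both vanish.

Among teams of class $W^*$ that hold $a$, the weight selected for deletion of $a$ is $p^a+(c_n^a-p^a)=c_n^a$. In every class, the weight that holds $a$ and does not delete it is consequently

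$$
\gamma(W)G_j^a(n).
\tag{17}
$$

*Updating individuals.* Given a history ending in $B_{n-1}=V\ne\emptyset$, draw a team $\sigma\ni V$ with probability $\omega(\sigma)/\mu_\omega(V)$. Draw $E_n$ from that team's distribution and apply (12). The empty state stays empty. This gives $\Pr(B_n=\mathcal A)=r_n$.

*Updating teams.* Split each team's weight according to its distribution of $E$. Delete the levels in $E$ from coordinate $j$ of every member, and discard empty members. What remains is either nothing or a team of the same class. Call the resulting weights $\omega'$.

Disjoint members remain disjoint, so no two members of a team become the same box. Hence $\mu_{\omega'}(V)=\Pr(B_n=V)$ for every box $V$. The weight in class $W$ that holds $a$ is given by (17).

*Merging teams.* Within a class $W$, let $x_a$ be the total weight of teams with $\bar\sigma_j=\{a\}$. Suppose that both $x_0$ and $x_1$ are positive. For any teams $\sigma_0,\sigma_1$ of these two kinds, $\sigma_0\cup\sigma_1$ is a team of class $W$ holding both levels. Simultaneously for all such pairs, subtract

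$$
\frac{\omega'(\sigma_0)\,\omega'(\sigma_1)}{\max(x_0,x_1)}
$$

from the weights of both $\sigma_0$ and $\sigma_1$, and add it to the weight of $\sigma_0\cup\sigma_1$.

All weights remain nonnegative, and neither $\mu$ nor the totals (17) change. Both $x_0$ and $x_1$ decrease by $\min(x_0,x_1)$, so at least one is now zero. In every class, the weight holding both levels is therefore $\gamma(W)\min_aG_j^a(n)$, and the weight holding only $a$ is $\gamma(W)\rho_{j,n}(\{a\})$. This establishes (16) at step $n$.

*Conclusion.* Let $T^{\mathbf a}$ be the first step at which $\mathbf a\notin B_n$, or $N+1$ if there is none. Condition (1) holds by (12). By (15) and (16),

$$
\Pr(T^{\mathbf a}>n)=\sum_{V\ni\mathbf a}\prod_j\rho_{j,n}(V_j)=\prod_jG_j^{a_j}(n),
$$

so the law is compatible. Finally, the events defining $b_n,h_n,e_n$ occur exactly when $B_{n-1}=\mathcal A$ and $E_n$ equals $\{0\},\{1\},\{0,1\}$, respectively. They have the prescribed probabilities. ∎

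## Appendix C. Proof of Theorem 2 and Corollary 1

### C.1. Validity

By (8), $r_n\le\min_ad_n^a=m(n)$ and $r_{n-1}-r_n\le c_n^0+c_n^1$. Together with (4) and $r_n\ge0$, these give (9). Next,

$$
\theta\ge\sum_{i\le n}h_i=1-r_n-\sum_{i\le n}(b_i+e_i)\ge1-m(n)-C^0(n).
$$

For $n\le N$,

$$
\theta\le\sum_{i<n}h_i+h_n+r_n\le C^1(n-1)+d_n^0.
$$

Also $\theta\le C^1(N)$. This proves (10).

### C.2. Sharpness

We build arrays one step at a time. If (8) holds through step $n-1$ and $r_{n-1}\ge0$, then $r_{n-1}\le m(n-1)\le c_n^a+d_n^a$. We can therefore choose

$$
[r_{n-1}-d_n^a]_+\le p_n^a\le\min(r_{n-1},c_n^a),\qquad a=0,1,
$$

and then

$$
[p_n^0+p_n^1-r_{n-1}]_+\le e_n\le\min(p_n^0,p_n^1).
$$

Set $b_n=p_n^0-e_n$ and $h_n=p_n^1-e_n$. These are nonnegative, $r_n\ge0$, and (8) holds at step $n$. By Theorem 1, every sequence of such choices comes from a compatible law. Four rules give the endpoints.

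*Lower bound in (9).* Take both $p_n^a$ minimal and $e_n$ maximal. Then $r_n=\min(r_{n-1},d_n^0,d_n^1)=m(n)$ for all $n$.

*Upper bound in (9).* Take both $p_n^a$ maximal and $e_n$ minimal. Then $r_n=[r_{n-1}-c_n^0-c_n^1]_+=[1-C^0(n)-C^1(n)]_+$ for all $n$.

*Lower bound in (10).* Take $p_n^0$ maximal, $p_n^1$ minimal and $e_n$ maximal. Then

$$
h_n=[p_n^1-p_n^0]_+,\qquad r_n=r_{n-1}-\max(p_n^0,p_n^1).
$$

If all $h_n$ vanish, then $\theta=0$, which is the term $n=0$ in (10). Otherwise let $n$ be the last step with $h_n>0$. We have $p_n^0<p_n^1\le r_{n-1}$, and $p_i^0<r_{i-1}$ for $i<n$ because $r_i>0$. Thus $p_i^0=c_i^0$ for all $i\le n$. Moreover $r_n=r_{n-1}-p_n^1=d_n^1\ge m(n)$. Hence

$$
\theta=1-C^0(n)-r_n\le1-C^0(n)-m(n),
$$

and the bound is attained.

*Upper bound in (10).* Take $p_n^0$ minimal, $p_n^1$ maximal and $e_n$ minimal. With $v_n=\min(r_{n-1},d_n^0)$, this gives

$$
h_n=\min(v_n,c_n^1),\qquad r_n=v_n-h_n.
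$$

If $h_n=c_n^1$ for all $n$, then $\theta=C^1(N)$. Otherwise let $k$ be the first step with $h_k<c_k^1$, so that $r_k=0$. Let $n\le k$ be the last step with $v_n=d_n^0$. Such a step exists because $v_1=d_1^0$. For $n<i\le k$ we have $v_i=r_{i-1}=v_{i-1}-h_{i-1}$, so $\sum_{i=n}^kh_i=d_n^0$. Therefore $\theta=C^1(n-1)+d_n^0$, and the bound is attained.

Mixtures of compatible laws are compatible, and they supply all intermediate values. ∎

### C.3. The corollary

Every $G_j^a(n)$ is positive. Hence $m(n)<S^a(n)$ if and only if $G_j^{1-a}(n)<G_j^a(n)$ for some $j$.

The lower bound in (9) exceeds the Fréchet bound exactly when $m(n)<\min\{S^0(n),S^1(n)\}$. Both $S^0(n)-r_n$ and $S^1(n)-r_n$ are then positive, whereas monotonicity or rank preservation would make one of them zero. This proves (a).

For (b), $\theta=0$ if and only if $H(n)=0$ for all $n$. By simultaneous attainment in (9), this is possible exactly when $m(n)=S^0(n)$ for all $n$. ∎

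## Appendix D. Proof of Theorem 3

*Validity.* By (1), death from $D$ by step $s$ in arm $\mathbf w$ implies $T^1\le s$. Likewise, death from $Y$ by step $t$ in that arm implies $T^0\le t$. These two events are disjoint, so the first can overlap $\{T^0\le t\}$ with probability at most $1-S^0(t)-F_Y(t)$. Subtracting this from $F_D(s)$ proves the first inequality in (11). The second is symmetric.

*Attainment.* Start from the compatible law (13)–(14). The ordering of the curves gives $X_Y^0\le X_Y^1$ and $X_D^1\le X_D^0$. Divide each step into two halves. Delete level $a$ of cause $j$ during step $X_j^a$, in the first half if $a=w_j$ and in the second half otherwise. The set of surviving arms then takes only the values

$$
\mathcal A,\qquad \mathcal H=\{a_D=0\},\qquad \mathcal B=\{a_Y=1\},\qquad \mathcal H\cap\mathcal B,\qquad\emptyset.
$$

Every exit from $\mathcal A$ leads to $\mathcal H$ or $\mathcal B$, and each of these is entered at most once.

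Now construct a new process on the unit interval with the same probability mass on every transition at every half step. Choose the individuals who leave $\mathcal H$ in their order of entry, and do likewise for $\mathcal B$. This is possible by induction, since the mass in each state is unchanged. Every transition in step $n$ still deletes only levels of cause $j(n)$, so (12) holds. The state probabilities are unchanged, so (7) holds. The new law is thus compatible.

Entry into $\mathcal H$ is death from $D$ in arm $\mathbf w$, so the mass that has entered by step $s$ is $F_D(s)$. The mass in $\mathcal H$ after step $t$ is $S^0(t)-S^{\mathbf w}(t)$. The mass that has left by then is therefore

$$
F_D(t)-S^0(t)+S^{\mathbf w}(t)=1-S^0(t)-F_Y(t).
$$

For $s\le t$, the event $\{T^1\le s,T^0>t\}$ consists of those who entered $\mathcal H$ by $s$ and have not left by $t$. Departures follow the order of entry, so its probability is the positive part of the difference between these two masses. This is equality in the first line of (11). The same argument for $\mathcal B$ gives the second.

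*Convex functions.* The margins are fixed, so equality in (11) means that this law maximizes $\Pr(T^0>s,T^1>t)$ for every $s,t\le N$. We finish with the standard comparison argument [20]. Put $f(s,t)=\varphi\{u(t)-u(s)\}$. Summation by parts expresses $\mathbb Ef(T^0,T^1)$ as terms depending only on the margins plus

$$
\sum_{s,t=1}^N\{f(s+1,t+1)-f(s+1,t)-f(s,t+1)+f(s,t)\}\Pr(T^0>s,T^1>t).
$$

Each coefficient is nonpositive because $\varphi$ is convex and $u$ is nondecreasing. The constructed law therefore minimizes the expectation. ∎
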